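# Localization Causes Rank Collapse for Sums of Kronecker Products on Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Roth and Liebig proposed the sum of Kronecker products (SKP) as a remedy for rank collapse in graph neural networks. Their collapse results concern typical weights, while their guarantee for the SKP concerns well-chosen ones. We ask how much rank an SKP retains when its edge weights and feature transformations are independent centered Gaussians. The answer depends on the graph. On three-dimensional tori and good expanders, two terms retain a constant fraction of the full rank. On every planar graph of bounded degree, $p$ terms retain an effective rank of at most $e^{O(p)}$ in the harmonic mean over layers, for any number of nodes and features. The square grid shows that this order is optimal. The cause is that the representations concentrate on a few nodes. To prove this, we extend the exponential decay of two-dimensional directed polymers to bounded-degree graphs that exclude a minor.

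## 1 Introduction

Repeating the graph convolution $\mathbf X\mapsto\tilde{\mathbf A}\mathbf X\mathbf W$ drives normalized node representations towards low rank. Roth and Liebig [1] trace this to the layer being a single Kronecker product, and they propose sums $\sum_{i=1}^p\tilde{\mathbf A}_i\mathbf X\mathbf W_i$ instead. They prove that suitable terms can amplify a different signal in each feature column. Their experiments use two terms, with a free parameter for every edge, term and layer.

A network is initialized at random, so it is natural to ask how much rank a *typical* SKP retains, and how many terms a given rank requires. We answer this for centered Gaussian weights. Random edge weights make the norms of individual nodes fluctuate, and message passing averages these fluctuations. A planar graph averages too slowly for any fixed number of terms. A few nodes then carry a substantial share of the norm, which limits the effective rank.

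Our contributions are the following, for $n$ nodes and $d$ features:

- We bound the surviving rank from below using collision probabilities of random walks. Two terms retain rank $\Theta(\min(n,d))$ on three-dimensional tori and on random regular graphs of degree at least four.
- We bound it by $e^{O(p)}$ on all bounded-degree graphs that exclude a fixed minor. Retaining rank $r$ on a planar graph of bounded degree thus needs $\Omega(\log r)$ terms. On the square grid, $O(\log r)$ terms suffice.
- On cycles and two-dimensional tori, we show that the effective rank is bounded at all but an arbitrarily small fraction of the layers.

## 2 Preliminaries

**Notation.** Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. Self-loops are allowed. Node $v$ has $\pi_v\le\Delta$ neighbors, where $\Delta\ge2$. The simple random walk $(S_l)$ has transition matrix $\mathbf P$, with $P_{vu}=1/\pi_v$ for each neighbor $u$ of $v$. Planar graphs have no $K_5$ minor, and two-dimensional tori have no $K_8$ minor. Unless stated otherwise, the constants $c,C>0$ depend only on $\Delta$ and on the order $h\ge3$ of the excluded minor. They may change from line to line.

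**Random sums of Kronecker products.** For a nonzero input $\mathbf X^{(0)}\in\mathbb R^{n\times d}$, let

$$\mathbf X^{(l+1)}=\sum_{i=1}^p\tilde{\mathbf A}_i^{(l)}\mathbf X^{(l)}\mathbf W_i^{(l)},\qquad(\tilde{\mathbf A}_i^{(l)})_{uv}\sim\mathcal N\Big(0,\frac{P_{vu}}p\Big),\quad(\mathbf W_i^{(l)})_{ab}\sim\mathcal N\Big(0,\frac1d\Big),\tag{1}$$

with all entries independent. This scaling makes $N_l=\|\mathbf X^{(l)}\|_F^2$ a martingale. Normalizing by the degree of the receiving node instead conjugates each aggregation by $\operatorname{diag}(\pi)^{1/2}$. That changes the two quantities defined next by a factor of at most $\Delta^2$.

**Effective rank.** For $\mathbf X$ with rows $\mathbf x_v$ and singular values $\sigma_i$, put

$$\rho(\mathbf X)=\frac{\sum_i\sigma_i^4}{(\sum_i\sigma_i^2)^2}=\frac{\|\mathbf X\mathbf X^T\|_F^2}{\|\mathbf X\|_F^4},\qquad I(\mathbf X)=\frac{\sum_v\|\mathbf x_v\|^4}{\|\mathbf X\|_F^4}.$$

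The *effective rank* is $1/\rho$. Since $\rho$ is the norm-weighted mean squared cosine between feature columns, it also measures over-correlation. The quantity $I$ measures *localization*: some node carries at least a fraction $I$ of the squared norm. We always have $\rho\ge1/d$ and $\rho\ge I\ge1/n$.

The *surviving rank* is the harmonic mean of the effective rank,

$$r_L=\Big(\frac1L\sum_{l<L}\mathbb E\,\rho(\mathbf X^{(l)})\Big)^{-1}\in[1,\min(n,d)].$$

We write $r=\liminf_{L\to\infty}r_L$. All statements hold for every nonzero input.

## 3 Related Work

**Rank collapse in GNNs.** Oono and Suzuki [2] proved exponential over-smoothing under a bound on the weights. Roth and Liebig [1] studied normalized representations and identified rank collapse. Chen et al. [3] computed exact over-smoothing rates for random feature transformations and one fixed aggregation, and also treated residual connections.

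For several aggregations, Roth et al. [4] bound the algebraic rank from below by the rank of a matrix of weighted in-degrees, which is at most $p$. Roth [5] shows that suitably chosen terms amplify any prescribed features of rank $p$. These results do not control the normalized singular values of a deep SKP with typical weights.

**Directed polymers.** Our analysis leads to the partition function of a directed polymer with disorder strength $\beta$. On lattices of dimension at least three, its second moment stays bounded for small $\beta$ [6]. Lacoin [7] proved that on $\mathbb Z^2$ it decays exponentially for every $\beta>0$. Berger and Lacoin [8] found the rate $e^{-(\pi+o(1))/\beta^2}$, which was refined in [9].

On general graphs, Cosco, Seroussi and Zeitouni [10] prove exponential decay under uniform heat kernel and covering assumptions, for spectral dimension below two. Their theorem does not cover the critical dimension two. On percolation clusters, Nitzschner [11] proves convergence to zero. Proposition 5.3 gives the exponential rate of the critical dimension without heat kernel or homogeneity assumptions.

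We borrow several ideas from this literature. These are the passage from decay to localization [12, 13], planted walks [14], coarse graining with polynomial test statistics [7, 8], and detecting a planted walk through rare local events [15]. Section 6 uses fractional moments as in [16], and its conclusion parallels the lattice theorem of Bates and Chatterjee [17]. Our geometric input is the spectral theory of minor-free graphs [18, 19].

## 4 Two Terms Suffice When Random Walks Rarely Meet

Second moments of (1) are described by two independent random walks. Correlations between different nodes lose a factor $p$ in each layer, and they are renewed when the walks meet. Let

$$a_s=\max_{u,v}\sum_w(\mathbf P^s)_{uw}(\mathbf P^s)_{vw}$$

be the largest probability of meeting at time $s$.

**Theorem 4.1.** (Few collisions preserve rank.) *Let $p\ge2$ and $T\in\mathbb N$, and put*

$$g_1=\frac Td+\sum_{s=1}^Ta_s,\qquad g_2=\frac2d+\sum_{s\ge1}p^{-s}a_s.$$

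*If $\delta=1-g_2(1+2g_1)>0$, then*

$$r\ge\frac{\delta^2T}{64(1+g_1)}.$$

All proofs are in Appendix A.

**Corollary 4.2.** (Rank on lattices and expanders.) *Let $p\ge2$.*

1. *On the torus $(\mathbb Z/\ell\mathbb Z)^3$, we have $r\ge c\min(n,d)$.*
2. *Let $G$ be $\Delta$-regular, and let all nontrivial eigenvalues of $\mathbf P$ have modulus at most $\sigma$. If $\Delta(\Delta-1)(1-\sigma^2)>2$, then $r\ge c(\Delta,\sigma)\min(n,d)$.*
3. *On the square grid and on $(\mathbb Z/\ell\mathbb Z)^2$, we have $r\ge c\min(n,d,e^{cp})$.*

A random $\Delta$-regular graph has $\sigma\le2\sqrt{\Delta-1}/\Delta+o(1)$ with high probability [20]. Part 2 therefore applies to it for every fixed $\Delta\ge4$. On these graphs, two random terms already give a rank proportional to the largest possible one.

## 5 Rank Collapse on Planar Graphs

Our main result shows that the limit $e^{\Theta(p)}$ in part 3 cannot be avoided on any planar graph of bounded degree.

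**Theorem 5.1.** (An SKP localizes on minor-free graphs.) *There is $C=C(\Delta,h)$ such that the following holds if $G$ has no $K_h$ minor. For all $p,d\ge1$ and $L\ge e^{Cp}\log n$,*

$$\frac1L\sum_{l<L}\mathbb E\,I(\mathbf X^{(l)})\ge e^{-Cp}-\frac3d\qquad\text{and}\qquad r_L\le4e^{Cp}.$$

Neither more nodes nor more features raise this bound, and it applies from logarithmic depth on. Together with Corollary 4.2, it gives $r=e^{\Theta(p)}$ on the square grid as $p\to\infty$, provided $n$ and $d$ are large enough.

The localization bound also holds when a leaky ReLU of slope $a\in(0,1]$ follows each layer. In that case $3/d$ becomes $18/d$, and $C$ depends on $a$ as well.

### 5.1 The Norm Follows a Directed Polymer

If the norm is spread over many nodes and features, one layer hardly changes it. It therefore suffices to show that $N_L$ typically decays exponentially, although its mean is constant.

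For i.i.d. nonnegative weights $\xi_l(v)$ of mean one, define the partition function

$$Z_L=\mathbb E_S\prod_{l<L}\xi_l(S_l),$$

where only the walk is averaged.

**Lemma 5.2.** (The norm is a polymer on average.) *Let $N_0=1$, and let $S_0=v$ with probability $\|\mathbf x_v^{(0)}\|^2$. On an extension of the probability space, there are i.i.d. weights $\xi_l(v)\sim\chi^2_{p\Delta}/(p\Delta)$ with $\mathbb E[N_L\mid\xi]=Z_L$.*

These weights have variance $\beta^2=2/(p\Delta)$. Adding terms weakens the disorder but never removes it.

### 5.2 Exponential Decay without a Lattice

**Proposition 5.3.** (Polymers decay on minor-free graphs.) *Let the weights have variance $\beta^2\in(0,1]$ and satisfy $\mathbb E(\xi-1)^4\le9\beta^4$. There is $C=C(\Delta,h)$ such that the following holds with $\gamma=e^{-C/\beta^2}$. If $G$ has no $K_h$ minor and $n>1/\gamma$, then for every initial distribution and every $L$,*

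$$\mathbb E\sqrt{Z_L}\le C\sqrt n\,e^{-\gamma L/2}.$$

Applying this to balls of radius $L$ gives $\limsup_LL^{-1}\mathbb E\log Z_L\le-e^{-C/\beta^2}$ on every infinite connected $K_h$-minor-free graph of bounded degree and subexponential growth. This includes every infinite connected subgraph of $\mathbb Z^2$. By [8], the order $\beta^{-2}$ in the exponent is optimal.

The proof treats $Z_L$ as the likelihood ratio for detecting a walk planted in the weights. Every set with small boundary contains many small regions, called traps, in which evidence for the walk accumulates much faster than the walk escapes. The planted walk cannot avoid these traps. Small separators leave so few possible routes that noise alone cannot imitate the evidence.

## 6 Collapse at Almost Every Layer

Theorem 5.1 bounds a harmonic mean, so it forces bounded effective rank on a positive fraction of the layers. On homogeneous lattices, this fraction can be taken arbitrarily close to one.

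**Theorem 6.1.** (Layers of high rank are rare.) *For all $p\ge1$ and $\varepsilon>0$ there is $r_0=r_0(p,\varepsilon)$ such that, on every cycle and every torus $(\mathbb Z/\ell\mathbb Z)^2$ and for every $d$,*

$$\limsup_{L\to\infty}\frac1L\sum_{l<L}\mathbb P\big(1/\rho(\mathbf X^{(l)})>r_0\big)\le\varepsilon.$$

In three dimensions, Corollary 4.2 and Markov's inequality give the opposite conclusion. With two terms, all but a fraction $\varepsilon$ of the layers have effective rank at least $c\varepsilon\min(n,d)$.

## 7 Conclusion

Whether a random SKP prevents rank collapse depends on the graph. Two terms suffice on three-dimensional tori and good expanders. On planar graphs of bounded degree, no fixed number does, and logarithmically many terms in the desired rank are necessary. This is consistent with the existence theorem of [1], which selects its weights.

Our results concern centered weights drawn independently for each layer, and the constants are not optimized. They do not cover trained weights or the non-centered initialization in the synthetic experiment of [1]. We also leave open whether Theorem 6.1 extends to all planar graphs of bounded degree.

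## A Mathematical Details

By homogeneity, we assume $N_0=1$ throughout.

### A.1 Basic Operations

**Second moments.** Let $\mathbf K=\mathbf X^{(l)}\mathbf X^{(l)T}$, and define the nonnegative matrices

$$D_l(u,v)=\mathbb E\,K_{uu}K_{vv},\qquad O_l(u,v)=\mathbb E\,K_{uv}^2.$$

Write $|F|$ for the sum of the entries of $F$ and $\operatorname{dg}F$ for its diagonal part. Put $q=1/p$ and $\Pi F=\mathbf P^TF\mathbf P$. For nonnegative $F$, we have $|\Pi F|=|F|$ and $\operatorname{tr}\Pi^sF\le a_s|F|$.

Let $\boldsymbol\Sigma=\sum_i\tilde{\mathbf A}_i^{(l)}\mathbf K\tilde{\mathbf A}_i^{(l)T}$, and let $\tilde D,\tilde O$ be the same two moments of $\boldsymbol\Sigma$. The rows of the aggregations are independent Gaussian vectors, so Wick's formula gives

$$\tilde D=\Pi D_l+2q\operatorname{dg}\Pi O_l,\qquad\tilde O=q\,\Pi O_l+\operatorname{dg}(\Pi D_l+q\,\Pi O_l).\tag{2}$$

Given $\boldsymbol\Sigma$, the columns of $\mathbf X^{(l+1)}$ are independent with law $\mathcal N(0,\boldsymbol\Sigma/d)$. Hence

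$$D_{l+1}=\tilde D+\tfrac2d\tilde O,\qquad O_{l+1}=\tilde O+\tfrac1d(\tilde D+\tilde O).\tag{3}$$

**Lemma A.1.** (One layer.) *Write $I=I(\mathbf X^{(0)})$ and $\rho=\rho(\mathbf X^{(0)})$.*

(a) *If $\mathcal M$ is a linear map and $U=\|\mathcal M\mathbf X^{(1)}\|^2$ has positive mean, then $\mathbb E\exp\big(\frac14|\log(U/\mathbb EU)|\big)\le5$. In particular, $\mathbf X^{(1)}\ne0$ almost surely.*

(b) *$\operatorname{Var}N_1\le2\Delta I+6/d$ and $-\mathbb E\log N_1\le C\sqrt{\operatorname{Var}N_1}$.*

(c) *$\mathbb E\rho(\mathbf X^{(1)})\le C\rho$.*

*Proof.* (a) A nonnegative Gaussian quadratic form of mean one is a convex combination of $\chi_1^2$ variables. By convexity, its moment of order $-1/4$ is at most $\mathbb E(\chi_1^2)^{-1/4}<2$. Apply this to $U$ as a form in the $\mathbf W_i$, and then to $\mathbb E[U\mid\tilde{\mathbf A}]$ as a form in the $\tilde{\mathbf A}_i$. This gives $\mathbb E(U/\mathbb EU)^{-1/4}\le4$. Jensen's inequality gives $\mathbb E(U/\mathbb EU)^{1/4}\le1$.

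(b) We have $O_0\le D_0$ and $\tilde O\le\tilde D$ entrywise. Moreover,

$$\operatorname{tr}\Pi D_0=\sum_u\Big(\sum_vP_{vu}K_{vv}\Big)^2\le\min(1,\Delta I).$$

Thus $|\tilde O|\le|\tilde D|\le3$, and $\mathbb EN_1^2=|D_1|\le1+2\Delta I+6/d$. For the second claim, use $-\log y\le2|1-y|(1+|\log y|)$, Cauchy–Schwarz and (a).

(c) The same bounds give $|O_1|\le\rho+2\Delta I+6/d$. Splitting according to whether $N_1\ge1/2$ yields $\mathbb E\rho(\mathbf X^{(1)})\le4|O_1|+4\operatorname{Var}N_1\le C\rho$. ∎

### A.2 Proof of Theorem 4.1

By (2) and (3), the matrices $D_{l+1}-\Pi D_l$ and $O_{l+1}-q\Pi O_l$ are nonnegative. Put

$$\alpha_1=|D_0|+\sum_{l<T}|D_{l+1}-\Pi D_l|=\mathbb EN_T^2,\qquad\alpha_2=|O_0|+\sum_{l<T}|O_{l+1}-q\Pi O_l|.$$

Unrolling the two recursions gives $|D_l|\le\alpha_1$ for $l\le T$ and $\sum_{l\le T}|O_l|\le\alpha_2/(1-q)\le2\alpha_2$. It also gives

$$x:=\sum_{l<T}\operatorname{tr}\Pi D_l\le\alpha_1\sum_{s=1}^Ta_s,\qquad y:=q\sum_{l<T}\operatorname{tr}\Pi O_l\le\alpha_2\sum_{s\ge1}q^sa_s.$$

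Summing (2) and (3), and using $\tilde D\le D_{l+1}$ and $\tilde O\le O_{l+1}$, we obtain

$$\alpha_1\le1+2y+\frac{4\alpha_2}d\le1+2g_2\alpha_2,$$

$$\alpha_2\le1+x+y+\frac{T\alpha_1+2\alpha_2}d\le1+g_1\alpha_1+g_2\alpha_2.$$

Therefore $\alpha_2\le(1+g_1)/\delta$ and $\alpha_1\le(1+g_2)/\delta\le2/\delta$, for every input.

Let $\tau$ be the minimum of $T$ and the first $l$ with $N_l\le1/2$. Optional stopping gives

$$1=\mathbb EN_\tau\le\tfrac12+\sqrt{\alpha_1\,\mathbb P(\tau=T)},$$

so $\mathbb E\tau\ge T/(4\alpha_1)$. Since $N_l>1/2$ for $l<\tau$,

$$\mathbb E\sum_{l<\tau}\rho(\mathbf X^{(l)})\le4\sum_{l<T}|O_l|\le8\alpha_2\le\frac{64(1+g_1)}{\delta^2T}\,\mathbb E\tau.$$

Renormalize at time $\tau$ and start a new round. The inequality between the two outer terms holds for each round, conditionally on the past. The rounds that start before layer $L$ have total length at most $L+T$. Summing over them and letting $L\to\infty$ proves the theorem. ∎

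### A.3 Proof of Corollary 4.2

Since $r\ge1$, we may assume that the minimum in each claim exceeds a large constant. Let $\varepsilon>0$ be a small constant. We use the standard bound $a_s\le\max_{u,v}(\mathbf P^s)_{uv}\le C(s^{-k/2}+1/n)$ for $k$-dimensional grids and tori with equal side lengths.

1. Take $T=\lfloor\varepsilon\min(n,d)\rfloor$. For $2s<\ell$, the number $a_s$ is the $2s$-step return probability on $\mathbb Z^3$. The sum of these probabilities over $s\ge1$ is $0.516\ldots$. Thus $g_1\le0.52+C\ell^{-1/2}+C\varepsilon\le1$. Also $a_s\le1/6$, so $g_2\le1/5$ and $\delta\ge2/5$.

2. Take the same $T$. Here $a_s=\max_u\|\mathbf P^s\mathbf e_u\|^2\le\min(1/\Delta,\ 1/n+\sigma^{2s-2}/\Delta)$. Hence $g_1\le2\varepsilon+1/(\Delta(1-\sigma^2))$ and $g_2\le1/\Delta+2/d$. The hypothesis bounds $\delta$ away from zero.

3. Let $m=\min(n,d,e^{\varepsilon p})$ and $T=\lceil m\log m\rceil$. Then $1+2g_1\le C\log m$ and $g_2\le2/m+2/p$. So $\delta\ge1/2$ and $r\ge cm$. ∎

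### A.4 Proof of Lemma 5.2

In layer $l$, the $v$-th columns of the aggregations contain $p\pi_v$ Gaussian entries. Standardize them, and add independent standard Gaussians until there are $p\Delta$. Let $\xi_l(v)$ be the mean of their squares.

Given $\xi$, the layers remain independent. The standardized entries are uncorrelated by sign symmetry, and they have second moment $\xi_l(v)$ by exchangeability. Therefore

$$\mathbb E\big[\|\mathbf x_u^{(l+1)}\|^2\,\big|\,\mathbf X^{(l)},\xi\big]=\sum_v\|\mathbf x_v^{(l)}\|^2\,\xi_l(v)P_{vu}.$$

Iterating this identity and summing over $u$ proves the lemma. ∎

### A.5 Proof of Proposition 5.3

Write $\langle f,g\rangle_\pi=\sum_v\pi_vf(v)g(v)$ and $\pi(U)=\sum_{v\in U}\pi_v$. Norms and inner products without a subscript are Euclidean. The Dirichlet energy is

$$E(f)=\langle f,f-\mathbf Pf\rangle_\pi=\sum_{\{u,v\}\in\mathcal E}(f(u)-f(v))^2.$$

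Let $\partial U$ be the set of edges leaving $U$. By Cauchy–Schwarz,

$$\int_0^\infty|\partial\{f^2>\tau\}|\,d\tau=\sum_{\{u,v\}\in\mathcal E}|f(u)^2-f(v)^2|\le\sqrt{2E(f)}\,\|f\|_\pi.\tag{4}$$

Let $\lambda(B)$ be the minimum of $E(f)/\|f\|_\pi^2$ over nonzero $f$ supported in $B$. It is attained on a connected component of $B$. Let $R$ be the symmetric matrix with entries $(\pi_u\pi_v)^{-1/2}$ on edges and zero elsewhere. Its restriction $R_B$ to $B$ has spectral radius $1-\lambda(B)$.

#### A.5.1 Geometry

**Lemma A.2.** *There is a constant $C_1\ge1$ with the following properties.*

(a) *For $2\le M\le n$, every $U\subseteq\mathcal V$ contains at least $|U|/M-|\partial U|$ disjoint connected sets $B$ with $|B|\le M$ and $\lambda(B)\le C_1/M$.*

(b) *For every $U$ and every integer $1\le s\le n/(4C_1)$, we have $\operatorname{tr}R_U^{2s}\ge|U|/(8C_1s)-|\partial U|$.*

(c) *For $0<\varepsilon<1$, there is an ordered partition of $\mathcal V$ into connected cells of size at most $2\Delta C_1/\varepsilon^2$, such that each cell $U$ has at most $\varepsilon|U|$ edges to later cells.*

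*Proof.* We use two published facts about a $K_h$-minor-free graph with $N$ nodes and bounded degree. Its $k$-th smallest Laplacian eigenvalue is at most $Ck/N$ [18, Theorem 1.2], and hence so is its $k$-th normalized eigenvalue. For $2k\le N$, it has $k$ disjointly supported nonzero functions whose normalized Rayleigh quotients are at most $C$ times the $2k$-th normalized eigenvalue [19, Theorem 3.7].

Apply these facts to $G[U]$ after deleting loops and joining its components in a chain of bridges. This creates no $K_h$ minor and raises degrees by at most two. We obtain $k$ disjointly supported functions on $U$ with

$$E_U(f)\le C\frac k{|U|}\|f\|^2,$$

where $E_U$ sums only over edges inside $U$. For $|U|/2<k\le|U|$, indicators of single nodes satisfy the same bound.

If $|U|\ge M\ge2$, take $k=\lceil2|U|/M\rceil$. At least $|U|/M$ of the functions then satisfy

$$|\operatorname{supp}f|\le M,\qquad E_U(f)\le\frac{C_1}M\|f\|^2.\tag{5}$$

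(a) At most $|\partial U|$ of these supports meet an edge of $\partial U$. For the others, $E(f)=E_U(f)$, and we take a suitable component of the support. If $0<|U|<M$, then $|\partial U|\ge1$ and there is nothing to prove.

(b) Use (a) with $M=4C_1s$. Closed walks inside each set $B$ contribute at least $(1-1/(4s))^{2s}\ge1/2$ to the trace.

(c) Put $M=2\Delta C_1/\varepsilon^2$, and remove cells from the remaining set $U$ one at a time. If $|U|<M$, remove a component. Otherwise apply (4), within $G[U]$, to a function from (5). Some nonempty level set has a boundary in $G[U]$ of at most $\varepsilon$ times its size. One of its components has the same property, and we remove that component. ∎

The next lemma turns such counting statements into statements about the walk.

**Lemma A.3.** *Let $g:\mathcal V\to[-1,1]$ and $0<\delta\le1\le b$. Suppose that $\sum_{v\in U}\pi_vg(v)\le-\delta\pi(U)+b|\partial U|$ for all $U$. Then, for any initial distribution,*

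$$\mathbb P\Big(\sum_{l<L}g(S_l)\ge0\Big)\le Cn\,e^{-\delta^2L/(2b^2)}.$$

*Proof.* Integrate the hypothesis over the level sets of $f^2$. By (4),

$$\langle f,gf\rangle_\pi\le-\delta\|f\|_\pi^2+b\sqrt{2E(f)}\,\|f\|_\pi\le-\frac\delta2\|f\|_\pi^2+\frac{b^2}\delta E(f).$$

For $w=(\delta g+\delta^2/2)/b^2$, this reads $\langle f,wf\rangle_\pi\le E(f)$. Hence

$$\langle f,\mathbf Pf\rangle_\pi\le\langle f,(1-w)f\rangle_\pi\le\langle f,e^{-w}f\rangle_\pi.$$

The self-adjoint operator $Q=e^{w/2}\mathbf Pe^{w/2}$ has nonnegative entries, so its norm is its largest eigenvalue, which is at most one. It follows that

$$\sum_v\pi_v\,\mathbb E_v\,e^{\sum_{l<L}w(S_l)}=\langle e^{w/2},Q^{L-1}e^{w/2}\rangle_\pi\le Cn.$$

Markov's inequality completes the proof. ∎

#### A.5.2 Traps

To *plant* a walk $S$, replace each $\xi_l(S_l)$ by an independent sample from the size-biased law $x\,\mathbb P(\xi\in dx)$. Let $\tilde{\mathbb P}$ be the joint law of the simple random walk and the planted weights. We write $\tilde{\mathbb P}_v$ if the walk starts at $v$. Under $\tilde{\mathbb P}$, the weights before time $L$ have density $Z_L$ with respect to $\mathbb P$.

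Let $B\subsetneq\mathcal V$ be connected, with $\lambda=\lambda(B)\le1/2$. Let $\psi$ be the positive unit Perron vector of $R_B$. The *confined walk* is the stationary Markov chain on $B$ that gives the path $v_0,\dots,v_t$ the probability

$$\psi(v_0)\psi(v_t)(1-\lambda)^{-t}\prod_{l<t}R(v_l,v_{l+1}).\tag{6}$$

Let $\tilde{\mathbb P}_B$ be the law obtained by planting this walk, and put

$$f_l(v)=\tilde{\mathbb P}_B(S_l=v\mid\xi_0,\dots,\xi_{l-1}),\qquad\kappa=\frac{\beta^2}{1152}.$$

We call $B$ a *trap* if $\kappa\,\tilde{\mathbb E}_B\|f_l\|^2\ge\lambda$ for all $l\ge1/\lambda$.

From now on, $M=e^{C_2/\beta^2}$ for a sufficiently large constant $C_2$, and $n>M$.

**Lemma A.4.** *Every connected $B$ with $|B|\le M$ and $\lambda(B)\le C_1/M$ contains a trap.*

*Proof.* If some connected $B'\subseteq B$ has $|B'|\lambda(B')\le\kappa$, then it is a trap, because $\|f_l\|^2\ge1/|B'|$. We may therefore assume that

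$$\lambda(U)\ge\kappa/|U|\quad\text{for all nonempty }U\subseteq B.\tag{7}$$

We show that $B$ itself is then a trap. Write $\lambda=\lambda(B)$ and $\mu=\psi^2$. Let $\mathbf P_B$ be the restriction of $\mathbf P$ to $B$.

*Step 1: An upper bound on the kernel.* We use Nash's argument. Let $g\ge0$ be nonzero and supported in $B$, with $\sum_v\pi_vg(v)\le2$. Put $\tau=\|g\|_\pi^2/8$. The function $(g-\tau)_+$ is supported on at most $16/\|g\|_\pi^2$ nodes. Its squared $\pi$-norm is at least $\|g\|_\pi^2-4\tau=\|g\|_\pi^2/2$. So (7) gives $E(g)\ge\kappa\|g\|_\pi^4/32$.

Fix $v\in B$. Let $y_s=\mathbf P_B^s\mathbf e_v/\pi_v$ and $b_s=\|y_s\|_\pi^2=R_B^{2s}(v,v)/\pi_v$. For $g=y_s+y_{s+1}$, we have $\|g\|_\pi^2\ge b_s$ and

$$E(g)=\langle y_s,(\mathrm{Id}+\mathbf P_B)(\mathrm{Id}-\mathbf P_B^2)y_s\rangle_\pi\le2(b_s-b_{s+1}).$$

Thus $b_s-b_{s+1}\ge\kappa b_s^2/64$, which gives $b_s\le64/(\kappa(s+1))$. By Cauchy–Schwarz, for all $m\ge2$,

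$$\Lambda:=1+\sum_{s=1}^{2m}\max_{u,v}R_B^s(u,v)\le C\beta^{-2}\log m.\tag{8}$$

*Step 2: A lower bound on collisions.* Define the symmetric matrix $\Gamma(u,v)=\sum_{s=1}^mR_B^s(u,v)^2$, and assume $m\le n/(4C_1)$.

The function $\phi=\psi/\sqrt\pi$, extended by zero, satisfies $\mathbf P\phi=(1-\lambda)\phi$ on $B$. The inequality $(a^2-b^2)^2\le2(a-b)(a^3-b^3)$ gives $E(\phi^2)\le2\lambda\|\phi^2\|_\pi^2$. Put $U_\tau=\{\phi^4>\tau\}$. By (4) and $\mu=\pi\phi^2$,

$$\int_0^\infty|\partial U_\tau|\,d\tau\le2\sqrt\lambda\,\|\mu\|^2,\qquad\int_0^\infty|U_\tau|\,d\tau\ge\frac{\|\mu\|^2}{\Delta^2}.$$

Since $\mu(u)\mu(v)\ge\min(\phi(u)^4,\phi(v)^4)$, Lemma A.2(b) yields

$$\langle\mu,\Gamma\mu\rangle\ge\int_0^\infty\sum_{s=1}^m\operatorname{tr}R_{U_\tau}^{2s}\,d\tau\ge\big(c_1\log m-2m\sqrt\lambda\big)\|\mu\|^2,\tag{9}$$

where $c_1=1/(8C_1\Delta^2)$. Every nonempty $U_\tau$ has a boundary edge, so $\|\phi\|_\infty^4\le2\sqrt\lambda\|\mu\|^2$. Hence

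$$\|\mu\|_\infty\le2\Delta\lambda^{1/4}\|\mu\|.\tag{10}$$

*Step 3: Parameters.* Let $m$ be the least integer with $c_1\log m\ge1+2/\beta^2$. Let $j$ be the least even integer with $2^j\ge4C_1/\kappa$. Then $j=O(\log(2/\beta))$, and $\Lambda=O(\beta^{-4})$ by (8). So $m$, $j$ and $(4\Lambda)^j$ are all at most $e^{C/\beta^2}$, with $C$ independent of $C_2$.

Since $\lambda\le C_1/M$, a large $C_2$ ensures

$$4C_1m\le n,\qquad2m\sqrt\lambda\le1,\qquad jm\le1/\lambda,\qquad2\Delta m(4\Lambda)^j\lambda^{1/4}\le1.\tag{11}$$

As $j$ is even, Jensen's inequality for the spectral measure of $\Gamma$ and (9) give

$$\Theta:=\langle\mu,\Gamma^j\mu\rangle\ge(2/\beta^2)^j\|\mu\|^2.\tag{12}$$

*Step 4: A predictor for the walk.* Put $\omega=(\xi-1)/\beta$. With $\odot$ denoting the entrywise product, define

$$z_l^0=\psi,\qquad z_l^i=\sum_{s=1}^mR_B^s\big(\omega_{l-s}\odot z_{l-s}^{i-1}\big)\quad(l\ge im).$$

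Fix $l\ge1/\lambda$ and let $H=\psi\odot z_l^j$. This vector depends only on weights before time $l$.

Under $\mathbb P$, the variables $\omega_t(v)z_t^{i-1}(v)$ are orthogonal for distinct $(t,v)$. By induction, $\mathbb E\,z_l^i(v)^2=(\Gamma^i\mu)(v)$, so $\mathbb E\|H\|^2=\Theta$.

Under $\tilde{\mathbb P}_B$ and given $S$, the variables $\omega_t(v)$ are independent with means $\beta\mathbf 1\{v=S_t\}$. Expand $H(S_l)$ and average over $S$ using (6). Dropping the factors $(1-\lambda)^{-1}\ge1$, we find

$$\tilde{\mathbb E}_BH(S_l)\ge\beta^j\sum_{s_1,\dots,s_j=1}^m\ \sum_{v_0,\dots,v_j}\mu(v_0)\mu(v_j)\prod_{i=1}^jR_B^{s_i}(v_{i-1},v_i)^2=\beta^j\Theta.\tag{13}$$

*Step 5: The norm of the predictor after planting.* Condition on $S$. Write $\omega_t=\bar\omega_t+\eta_t\mathbf e_{S_t}$, where $\bar\omega$ is the field before planting. The pairs $(\bar\omega_t,\eta_t)$ are independent over $t$. Moreover, $\eta_t$ has second moment $2+\beta\,\mathbb E\omega^3\le5$. Let $\bar z$ and $\bar H$ be computed from $\bar\omega$. We have

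$$z_t^i=\sum_{s=1}^mR_B^s\big(\bar\omega_{t-s}\odot z_{t-s}^{i-1}\big)+\sum_{s=1}^m\eta_{t-s}\,z_{t-s}^{i-1}(S_{t-s})\,R_B^s\mathbf e_{S_{t-s}}.$$

Let $u_i$ be the supremum over $t,v$ of the $L^2$ norm of $z_t^i(v)$. Let $e_i$ be the supremum over $t$ of the $L^2$ norm of $\|z_t^i-\bar z_t^i\|$. We use orthogonality in the first sum, with $\|R_B^s\mathbf e_v\|^2=R_B^{2s}(v,v)$, and the triangle inequality in the second. This gives

$$u_i\le(\sqrt\Lambda+3\Lambda)u_{i-1},\qquad e_i\le\sqrt\Lambda\,e_{i-1}+3m\,u_{i-1}.$$

Starting from $u_0=\|\psi\|_\infty$ and $e_0=0$, induction yields $u_i\le(4\Lambda)^i\|\psi\|_\infty$ and $e_i\le m(4\Lambda)^i\|\psi\|_\infty$.

By (10)–(12), the $L^2$ norm of $\|H-\bar H\|$ is at most

$$m(4\Lambda)^j\|\mu\|_\infty\le\|\mu\|\le\sqrt\Theta.$$

Since $\|\bar H\|^2$ has mean $\Theta$, we conclude that $\tilde{\mathbb E}_B\|H\|^2\le4\Theta$.

Finally, $\tilde{\mathbb E}_BH(S_l)=\tilde{\mathbb E}_B\langle H,f_l\rangle$. Cauchy–Schwarz, (12) and (13) give

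$$\tilde{\mathbb E}_B\|f_l\|^2\ge\frac{\beta^{2j}\Theta}4\ge\frac{2^j\|\mu\|^2}4\ge\frac{C_1}{\kappa M}\ge\frac\lambda\kappa.\qquad∎$$

#### A.5.3 From Traps to Rare Events

Put $t_0=\lceil M^3\rceil$. Call a node $v$ a *root* if there is an event $F_v$, determined by the weights before time $t_0$, such that

$$\mathbb P(F_v)\le M^{-320},\qquad\tilde{\mathbb P}_v(F_v)\ge M^{-46}.$$

**Lemma A.5.** *Every trap $B$ with $|B|\le M$ contains a root.*

*Proof.* For $f$ supported in $B$, follow a path from a maximum of $|f|$ out of $B$. This shows $E(f)\ge\|f\|_\infty^2/M$, so $\lambda=\lambda(B)\ge1/(\Delta M^2)$. Hence $t=\lceil20\lambda^{-1}\log M\rceil\le t_0$.

Let $\mathcal L$ be the density of the weights before time $t$ under $\tilde{\mathbb P}_B$. Given the earlier weights, $\xi_l$ has density $1+\zeta$, where $\zeta=\beta\langle f_l,\omega_l\rangle$.

For fixed $f_l$, we have $\mathbb E\zeta^2=\beta^2\|f_l\|^2$ and $\mathbb E\zeta^4\le9(\mathbb E\zeta^2)^2$. Hölder's inequality gives $(\mathbb E|\zeta|)^2\ge\mathbb E\zeta^2/9$. By Pinsker's inequality and the chain rule for relative entropy,

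$$\tilde{\mathbb E}_B\log\mathcal L\ge\frac{\beta^2}{18}\sum_{l<t}\tilde{\mathbb E}_B\|f_l\|^2\ge32\lambda t.$$

The last step uses that $B$ is a trap and that at least $t/2$ of the indices satisfy $l\ge1/\lambda$.

Let $F=\{\log\mathcal L\ge16\lambda t\}$. Markov's inequality gives $\mathbb P(F)\le M^{-320}$.

Also $\tilde{\mathbb E}_B\mathcal L=\mathbb E\mathcal L^2\le2^t$, so $\tilde{\mathbb P}_B(\log\mathcal L>t+x)\le e^{-x}$. Therefore $\tilde{\mathbb E}_B(\log\mathcal L)_+^2\le4t^2$. Cauchy–Schwarz now gives $16\lambda t\le2t\,\tilde{\mathbb P}_B(F)^{1/2}$, and so $\tilde{\mathbb P}_B(F)\ge\lambda^2$.

The probability (6) is at most $\sqrt\Delta\,e^{2\lambda t}$ times the probability of the same path for the simple random walk started at $v_0$. Thus

$$\sum_{v\in B}\tilde{\mathbb P}_v(F)\ge\Delta^{-1/2}e^{-2\lambda t}\lambda^2\ge cM^{-44}.$$

Since $|B|\le M$ and $M$ is large, some $v\in B$ is a root. ∎

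#### A.5.4 Detecting the Planted Walk

Put $\nu=M^{-51}$ and $\delta=1/(2\Delta M)$.

*The walk often visits roots.* Let $\mathcal R$ be the set of roots. Lemmas A.2(a), A.4 and A.5 give $|\mathcal R\cap U|\ge|U|/M-|\partial U|$ for every $U$. So Lemma A.3 applies to $g=\delta-\mathbf 1_{\mathcal R}$ with $b=1$. Except with probability $Cn\,e^{-\delta^2L/2}$, the walk visits $\mathcal R$ more than $\delta L$ times before time $L$.

*The walk rarely changes cells.* Take the partition of Lemma A.2(c) with $\varepsilon=\nu/(4\Delta)$. Its cells have size at most $M'=C/\nu^2$. Assign each edge between two cells to the earlier cell. Let $\mathcal B$ be the set of endpoints of these edges.

Fix $U$. The cells contained in $U$ are assigned at most $\varepsilon|U|$ edges in total. Since cells are connected, at most $|\partial U|$ other cells meet $U$, and each is assigned at most $M'$ edges. Every node of $\mathcal B\cap U$ lies on one of these edges or on an edge of $\partial U$. Hence

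$$\pi(\mathcal B\cap U)\le\tfrac\nu2\pi(U)+3\Delta M'|\partial U|.$$

Apply Lemma A.3 to $g=\mathbf 1_{\mathcal B}-\nu$. Except with probability $Cn\,e^{-c\nu^6L}$, the walk changes cells fewer than $\nu L$ times before time $L$.

*The test.* A root $v$ *fires at time $l$* if $F_v$ occurs for the weights $\xi_l,\dots,\xi_{l+t_0-1}$. Let $J=\lceil\nu L\rceil$. Let $\mathcal A$ be the event that there exist

- a walk $v_0,\dots,v_{L-1}$ that changes cells at most $J$ times, and
- times $l_1<\dots<l_J<L$, at least $t_0$ apart,

such that each $v_{l_i}$ is a root that fires at time $l_i$. This event depends only on the weights before time $L+t_0$.

There are at most $n(e\Delta M'/\nu)^J$ possible sequences of cells. There are at most $(e/\nu)^J$ choices of times, and then at most $M'^J$ choices of roots. Disjoint time windows are independent under $\mathbb P$. Therefore

$$\mathbb P(\mathcal A)\le n\big(C\nu^{-6}M^{-320}\big)^J=n\big(CM^{-14}\big)^J\le n\,e^{-\nu L}.$$

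Under $\tilde{\mathbb P}$, let $\tau_1$ be the first visit to $\mathcal R$. Let $\tau_{i+1}$ be the first visit at or after time $\tau_i+t_0$. By the strong Markov property, $S_{\tau_i}$ fires at time $\tau_i$ with probability at least $M^{-46}$, conditionally on the earlier trials.

The number of successes in the first $\lceil\delta L/t_0\rceil$ trials thus dominates a binomial variable. Its mean is at least $\delta LM^{-46}/t_0\ge8\nu L$. By Chernoff's bound, there are at least $J$ successes except with probability $e^{-\nu L}$. If the walk visits $\mathcal R$ more than $\delta L$ times before time $L$, all these trials start before time $L$.

Combining the three exceptional events gives $\tilde{\mathbb P}(\mathcal A^c)\le Cn\,e^{-\gamma L}$, where $\gamma=c\nu^6\le\nu$. By Cauchy–Schwarz,

$$\mathbb E\sqrt{Z_{L+t_0}}\le\sqrt{\mathbb E[Z_{L+t_0};\mathcal A^c]}+\sqrt{\mathbb P(\mathcal A)}=\sqrt{\tilde{\mathbb P}(\mathcal A^c)}+\sqrt{\mathbb P(\mathcal A)}\le C\sqrt n\,e^{-\gamma L/2}.$$

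Since $\gamma t_0\le1$ and $\mathbb E\sqrt{Z_l}\le1$ for all $l$, the shift by $t_0$ only changes $C$. Finally, $\gamma\ge e^{-C/\beta^2}$. ∎

### A.6 Proof of Theorem 5.1

The weights of Lemma 5.2 have $\beta^2=2/(p\Delta)\le1$ and kurtosis $3+12/(p\Delta)\le9$. Let $\gamma\ge e^{-Cp}$ be as in Proposition 5.3. If $n\le1/\gamma$, the first claim follows from $I\ge1/n$.

Otherwise, Jensen's inequality, Lemma 5.2 and Proposition 5.3 give

$$\mathbb E\log N_L\le2\log\mathbb E\sqrt{Z_L}\le-\gamma L+\log(Cn).\tag{14}$$

The right-hand side is at most $-\gamma L/2$ once $L\ge e^{Cp}\log n$ with $C$ large enough. Apply Lemma A.1(b) to each layer and use the concavity of the square root:

$$\frac\gamma2\le-\frac1L\mathbb E\log N_L\le C\Big(\frac{2\Delta}L\sum_{l<L}\mathbb E\,I(\mathbf X^{(l)})+\frac6d\Big)^{1/2}.$$

This proves the first claim. The second follows from $4\rho\ge I+3/d$. ∎

**Leaky ReLU.** By homogeneity, we may use $\varphi(x)=\sqrt{2/(1+a^2)}\max(x,ax)$. It preserves the second moment of a centered Gaussian, so Lemma 5.2 is unchanged.

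We have $a^2x^2\le\varphi(x)^2\le2x^2$. The lower bound keeps $\mathbb E(\log N_1)^2$ bounded in terms of $a$. The upper bound and the conditional independence of the columns give $\operatorname{Var}(N_1\mid\boldsymbol\Sigma)\le12(\operatorname{tr}\boldsymbol\Sigma)^2/d$. Hence $\operatorname{Var}N_1\le2\Delta I+36/d$, and the same proof applies.

### A.7 Proof of Theorem 6.1

If $n\le1/\gamma$, the effective rank never exceeds $1/\gamma$. Otherwise, (14) gives

$$\bar\lambda:=\limsup_LL^{-1}\mathbb E\log N_L\le-\gamma.$$

Let $F_T(\mathbf X)=\mathbb E\log(N_T/N_0)$ for the input $\mathbf X$. By transitivity of $G$ and rotation invariance of the $\mathbf W_i$, all inputs with one nonzero row give the same law of $N_T/N_0$. Denote their common value of $F_T$ by $F_T^*$. Let $T\ge64$.

*Step 1: $F_{T+1}(\mathbf X)\ge F_T^*-C$ for every input.* Let $\mathcal M$ be the linear map formed by the last $T$ layers. The entries of $\mathbf X^{(1)}$ are centered and uncorrelated. So $\mathbb E[N_{T+1}\mid\mathcal M]$ is a fixed convex combination of the numbers $\|\mathcal M(\mathbf e_v\mathbf e_a^T)\|_F^2$. The claim follows from Lemma A.1(a) and the concavity of the logarithm.

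*Step 2: $F_T^*\ge T\bar\lambda-C\sqrt T\log T$.* Take an input with one nonzero row, and reveal the layers in order. Let $\mathbb E_t$ integrate over layer $t$ only. The $t$-th martingale difference of $\log N_T$ equals that of $\log(N_T/\mathbb E_tN_T)$. By Lemma A.1(a) and Jensen's inequality, this difference $Y_t$ satisfies $\mathbb E[e^{|Y_t|/4}\mid\text{past}]\le25$. Hence

$$\mathbb EN_T^\theta\le\exp(\theta F_T^*+C\theta^2T)\qquad(0<\theta\le1/8).$$

The function $\Psi(\mathbf X)=\sum_v\|\mathbf x_v\|^{2\theta}$ is subadditive and at least $\|\mathbf X\|_F^{2\theta}$. One row reaches at most $(2T+1)^2$ rows in $T$ layers. Splitting an arbitrary input into its rows therefore gives

$$\mathbb E\Psi(\mathbf X^{(T)})\le(2T+1)^2\exp(\theta F_T^*+C\theta^2T)\,\Psi(\mathbf X^{(0)}).$$

We iterate this bound and apply Jensen's inequality. Since $\mathbb E\log N_L$ is nonincreasing in $L$, we obtain

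$$T\bar\lambda\le F_T^*+C\theta T+\frac2\theta\log(2T+1).$$

The choice $\theta=T^{-1/2}$ proves the claim.

*Step 3: Slow decay is rare.* By Steps 1 and 2, for a suitable $C\ge1$ and all $\mathbf X$,

$$\chi(\mathbf X):=F_{T+1}(\mathbf X)-T\bar\lambda+C\sqrt T\log T\ge0.$$

Telescoping gives

$$\limsup_L\frac1L\sum_{l<L}\mathbb EF_{T+1}(\mathbf X^{(l)})\le(T+1)\bar\lambda\le T\bar\lambda.$$

So the upper limit of the averages of $\mathbb E\chi(\mathbf X^{(l)})$ is at most $C\sqrt T\log T$. If $F_{T+1}(\mathbf X)\ge-1$, then $\chi(\mathbf X)\ge\gamma T$. By Markov's inequality, the limiting expected fraction of such layers is at most $C\log T/(\gamma\sqrt T)$. We choose $T=T(p,\varepsilon)$ so that this is at most $\varepsilon$.

*Step 4: High rank forces slow decay.* By Lemma A.1(b) and (c),

$$F_{T+1}(\mathbf X)\ge-C\sum_{l=0}^T\sqrt{C^l\rho(\mathbf X)}.$$

The right-hand side is at least $-1$ whenever $1/\rho(\mathbf X)$ exceeds some $r_0$ that depends only on $T$. Together with Step 3, this proves the theorem. ∎
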